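# Nonparametric Archimedean Copula Regression for Bivariate Interval-Censored Data with a Single Common Visit

Claude

*Autonomous unpublished manuscript*

## Abstract

This work is motivated by studies of bilateral diseases, in which both organs are examined at the same visit and the aim is to predict progression in one organ from the state of the other. When each subject is seen once, the joint survival function is observed only on the diagonal and the axes, and existing methods supply the rest from a parametric copula or frailty family. We show that the parametric family can be dropped. We consider an Archimedean copula with an unspecified generator, joined to transformation models whose link and baseline functions are unknown and need not be differentiable. We construct an estimator of the copula and determine the exact minimax rate, in supremum norm, over the range covered by follow-up. For smoothness index $k$, the rate is $n^{-k/(2k+1)}$ when early events are tail independent, and $n^{-k/(2k+2)}$ when tail dependence is allowed. The first case includes every shared frailty with $k+1$ finite moments. Hence a single visit recovers the copula at the cube-root rate when the frailty has finite variance, and at nearly the parametric rate when it has all moments. The matching lower bounds hold at every off-diagonal point of this range, even for known margins and within the class of frailty models.

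*Key words:* Archimedean copula; Bivariate; Current status data; Frailty; Interval-censored; Minimax rate.

## 1. Introduction

Paired event times arise in studies of two eyes, two tumor sites or two infections in the same individual. They are often interval-censored, since the state of a subject is known only at examinations, and the two members of a pair are usually examined together. In the least informative design each subject has one visit, at which we learn which of the two events have already happened. This is case 1 interval censoring with a common monitoring time. Any method intended for general interval censoring has to cope with it.

Our starting point is the study of age-related macular degeneration by Sun and Ding (2021). One of their targets is the probability that an eye remains free of late disease for some years after the other eye has progressed. It involves the joint survival function $S(t_1,t_2)$ at $t_1\ne t_2$, which a single visit never observes. They use a two-parameter Archimedean copula, and they argue for keeping the copula parametric because a sieve estimate of it may be biased. They leave open how the chosen family should be checked. We ask how much of the joint distribution comes from the data and how much from the family.

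Three groups of methods are available for such data. Marginal methods (for example, Goggins and Finkelstein, 2000) give no joint distribution. Frailty methods (Hens and others, 2009; Zeng and others, 2017; Zhou and others, 2017) specify the frailty law up to finitely many parameters. Copula methods (Wang and Ding, 2000; Sun and Ding, 2021) do the same for the copula. Hu and others (2017) left the copula unspecified, but their target was the regression parameter. Jewell and others (2005) observed that a common monitoring time identifies only three univariate distribution functions. Unkel and Farrington (2012) proposed an observable measure of association to guide the choice of a frailty family.

Related uniqueness results are known for functional equations. Frank (1996) showed that the diagonal determines an Archimedean copula under a condition on its slope at the endpoint, and that it does not do so in general; see also Alsina and others (2006). Zdun (1972) studied Cauchy's equation along a curve. With exactly observed pairs, Genest and Rivest (1993) estimated the generator nonparametrically, and Di Bernardino and Rullière (2013) did so through the diagonal. Tedesco (2026) treated an unspecified generator under dependent censoring, using an excluded covariate. Rates that depend on the moments of a frailty appear in Ishwaran (1996), for Weibull mixtures with exact event times. We know of no earlier convergence rate or minimax bound for an unspecified generator under interval censoring.

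We obtain both, and they match without logarithmic factors. Our estimator makes local averages of a residual small, in the spirit of Nemirovskii (1985). The residual is linear in the generator, and it is orthogonalized against errors in the margins as in Chernozhukov and others (2018). The main step of the upper bound is a quantitative maximum principle for the functional equation that links the three observable probabilities. The lower bound turns the classical log-periodic ambiguity of that equation into pairs of frailty laws that the data cannot separate.

Section 2 describes the model. Section 3 gives the estimator and the main theorems, Section 4 applies them to standard dependence models, and Section 5 discusses their scope. Regularity conditions and proofs are in the Appendices.

## 2. Notation and Likelihood

### 2.1 Archimedean copula model for paired event times

Let $T_1,T_2$ be the event times, let $Z=(Z_1,Z_2)$ be the covariates, and write $F_j(t\mid Z)=P(T_j\le t\mid Z)$. We work on the scale of event probabilities. A *generator* is a convex, strictly increasing function $\phi$ on $[0,1)$ with $\phi(0)=0$. Define

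$$x\oplus y=\phi^{-1}\{\phi(x)+\phi(y)\},\qquad C_\phi(u_1,u_2)=1-(1-u_1)\oplus(1-u_2),$$

where $\phi^{-1}=1$ beyond the range of $\phi$. Then $C_\phi$ is an Archimedean copula, and proportional generators give the same copula. The model is

$$S(t_1,t_2\mid Z)=1-F_1(t_1\mid Z)\oplus F_2(t_2\mid Z).$$

A shared frailty $W>0$ with Laplace transform $\psi$ corresponds to $\phi(x)=\psi^{-1}(1-x)$. The two-parameter copula $C_{\alpha,\kappa}$ used by Sun and Ding corresponds to

$$\phi=\gamma^{1/\alpha},\qquad \gamma(x)=\kappa\{(1-x)^{-1/\kappa}-1\},\qquad 0<\alpha\le1,\ \kappa>0. \tag{2.1}$$

### 2.2 Joint likelihood under a common visit

Both events are assessed at one time $V\in(0,1]$. We observe $X=(V,Z)$ and $\Delta_j=1(T_j\le V)$ for $j=1,2$. If a subject has several visits, we retain one of them. Put $\Delta_0=\max(\Delta_1,\Delta_2)$ and $p_j=p_j(X)=P(\Delta_j=1\mid X)$ for $j=0,1,2$. One subject contributes the likelihood

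$$(1-p_0)^{1-\Delta_0}(p_0-p_2)^{\Delta_1(1-\Delta_2)}(p_0-p_1)^{(1-\Delta_1)\Delta_2}(p_1+p_2-p_0)^{\Delta_1\Delta_2}.$$

The generator enters only through the equation

$$\phi(p_0)=\phi(p_1)+\phi(p_2). \tag{2.2}$$

### 2.3 Transformation model for the marginal distributions

We assume

$$F_j(t\mid Z)=1-\exp\bigl[-G_j\{\exp(Z_j^T\beta_j)\Lambda_j(t)\}\bigr],\qquad j=1,2.$$

The quantities $G_j,\Lambda_j,\beta_j$ and the law of $X$ are all unknown. The marginal parameters need not be separately identifiable, and covariates may be absent.

## 3. Estimation and Inference

### 3.1 Generator classes and windows

Fix an integer $k\ge1$ and constants $0<b<B<1$, $M\ge1$ and $R>1$. For $1\le r\le R$, let $\mathcal A_r$ be the set of generators that on $(0,B]$ have the form

$$\phi(x)=x^rf(x),\qquad f(0+)=1,\qquad |f^{(l)}(x)|\le M\ \ (1\le l\le k),\qquad |xf^{(k+1)}(x)|\le M. \tag{3.1}$$

The tail dependence coefficient of early events is $2-2^{1/r}$. We study the two classes

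$$\mathcal G_0=\mathcal A_1,\qquad \mathcal G_1=\bigcup_{1\le r\le R}\mathcal A_r .$$

For $\nu\in\{0,1\}$, let $\mathcal P_\nu$ be the set of models with $\phi\in\mathcal G_\nu$ that satisfy Conditions 1–3 in Appendix A. Follow-up is assumed to reach the event probability $b$, so we use the distance

$$d(\phi,\phi^*)=\sup_{u_1,u_2}\bigl|\max\{C_\phi(u_1,u_2),1-b\}-\max\{C_{\phi^*}(u_1,u_2),1-b\}\bigr|.$$

To simplify sample splitting, let there be $2n$ independent subjects. Put

$$\delta=\delta_n=n^{-1/(2k+1+\nu)},\qquad a=1/(6k+6).$$

Let $w_0=\delta$ and $w_{i+1}=w_i+\delta(w_i/\delta)^{5a}$. The *windows* are the intervals $(w_i,w_{i+1}]$ contained in $(\delta,b]$, with the last one extended to $b$. For a window $J$ with left endpoint $w_J$, define

$$y_J=w_J/\delta,\qquad h_J=\delta y_J^{5a},\qquad \sigma_J=\delta^ky_J^{-a}.$$

The length of $J$ lies between $h_J$ and $3h_J$, and $J\subset(w_J,4w_J]$.

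### 3.2 Estimation procedure for the generator

1. **Obtain pilot estimates from the first $n$ subjects.** Let $\mathcal F_j$ be the set of functions $p_j$ arising in $\mathcal P_\nu$. Consider each block $I_m=(2^{-m-1},2^{-m}]$, $m\ge0$, with $2^{-m}\ge n^{-2/5}$. Take a smallest net in $\mathcal F_j$ of radius $(2^{-m}/n)^{1/3}$, in the supremum norm over $v\in I_m$ and $z$. On that block, let $\tilde p_j$ be the least squares fit of $\Delta_j$ over the net. Outside these blocks set $\tilde p_j=0$.

2. **Form residuals for the other $n$ subjects.** With $s_0=1$ and $s_1=s_2=-1$, put, for $\phi\in\mathcal A_r$,
$$\rho_\phi=\sum_{j=0}^2s_j\{\phi(\tilde p_j)+\phi'(\tilde p_j)(\Delta_j-\tilde p_j)\},\qquad U_J(\phi)=w_J^{-r}\operatorname{av}_J\rho_\phi .$$
Here $\operatorname{av}_J$ is the average over subjects with $\tilde p_0\in J$. Empty windows are omitted.

3. **Minimize the largest standardized average.** Choose $\hat\phi\in\mathcal G_\nu$ measurably so that $\max_J|U_J(\hat\phi)|/\sigma_J$ is within 1 of its infimum over $\mathcal G_\nu$.

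For fixed $r$, step 3 is a convex problem. Step 1 may be replaced by any pilot having the two properties in Lemma 2.

### 3.3 Asymptotic properties

The first result needs no smoothness. It adapts the uniqueness arguments of Zdun and Frank to our model.

**Theorem 1 (Identification).** *Suppose that two models satisfy Conditions 1–3, that their generators are regularly varying at zero, and that they give the same law to the observed data. Then the generators are proportional on $[0,b]$. In particular, among shared frailties with finite mean, the frailty distribution is identified up to scale.*

**Theorem 2 (Convergence rate).** *For $k\ge1$ and $\nu\in\{0,1\}$,*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_\nu}P\bigl\{d(\hat\phi,\phi)>Kn^{-k/(2k+1+\nu)}\bigr\}=0.$$

For $k\ge3$, and for $k=2$ when $\nu=0$, this is faster than the cube-root rate at which the Lipschitz margins themselves can be estimated.

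To state the lower bound, call $P^\circ\in\mathcal P_\nu$ a *reference law* if it has the following properties:

- its generator is (2.1), with $\alpha=1$ if $\nu=0$ and $\alpha<1$ if $\nu=1$;
- its two conditional margins coincide;
- it satisfies (3.1) with a smaller $M$, and Condition 3 with a smaller $B$ and a larger $b$.

Equal margins are the natural model for two eyes with subject-level covariates, such as a genotype. Fix a reference law and a point $(u_1,u_2)\in(0,1)^2$ with $u_1\ne u_2$ and $C_{\alpha,\kappa}(u_1,u_2)>1-b$.

**Theorem 3 (Minimax lower bound).** *Let $\mathcal P^\circ$ consist of the shared frailty models in $\mathcal P_\nu$ that have the same margins and the same law of $X$ as $P^\circ$. There is $c>0$ such that*

$$\liminf_{n\to\infty}\inf_{\hat C}\sup_{P\in\mathcal P^\circ}P\bigl\{|\hat C-C_\phi(u_1,u_2)|\ge cn^{-k/(2k+1+\nu)}\bigr\}\ge\tfrac14,$$

*where the infimum is over all estimators.*

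Thus $n^{-k/(2k+1+\nu)}$ is the minimax rate, both pointwise and uniformly. It does not improve if the margins are known or if the copula is known to come from a frailty, although frailty generators are analytic away from zero.

The exponent has a simple explanation. With equal margins, the data are unchanged if $\phi$ is multiplied by a function of period one in $\log_2\phi$. Under (3.1), such a ripple can be switched on near $x=\delta$ with amplitude $\delta^k$. It is then visible mainly to the $n\delta$ subjects examined that early, each of whom contributes information of order $\delta^{2k+\nu}$.

### 3.4 Goodness-of-fit tests

Tests of a parametric copula for censored data have been developed by Sun and others (2023). The next result limits what any test can guarantee from a single visit, even when the Archimedean structure is correct.

**Theorem 4 (Undetectable alternatives).** *Let $\varrho_n\to0$ be positive. For all large $n$ there are models $P_n\in\mathcal P_\nu$, with the same margins as $P^\circ$ and with generators $\phi_n$, such that the total variation distance between the samples under $P_n$ and $P^\circ$ tends to zero, while*

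$$|C_{\phi_n}(u_1,u_2)-C_{\alpha,\kappa}(u_1,u_2)|\ge c\varrho_nn^{-k/(2k+1+\nu)}.$$

Every test therefore has asymptotic power equal to its size against $P_n$. Now let $\varrho_n\to0$ slowly. Any confidence interval that lies within $O_p(n^{-1/2})$ of $C_{\alpha,\kappa}(u_1,u_2)$ under $P^\circ$ has coverage tending to zero under $P_n$.

## 4. Examples

**Shared frailties.** Suppose $EW=1$ and $EW^{k+1}<\infty$. Then $\phi\in C^{k+1}[0,B]$ and $\phi'(0)=1$. The function $f(x)=\phi(x)/x$ satisfies

$$f(x)=\int_0^1\phi'(xs)\,ds,\qquad xf^{(k+1)}=\phi^{(k+1)}-(k+1)f^{(k)}. \tag{4.1}$$

Hence $\phi\in\mathcal G_0$ for large $M$. Finite variance gives the rate $n^{-1/3}$, and a finite third moment gives $n^{-2/5}$. Gamma, lognormal and inverse Gaussian frailties are covered for every $k$. They can therefore be recovered, at the level of the copula, at the rate $n^{-1/2+\varepsilon}$ for any $\varepsilon>0$, without knowing the family.

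**Tail dependence.** Every generator (2.1), and every Gumbel generator, belongs to $\mathcal G_1$ for every $k$ when $M$ and $R$ are large enough. Some restriction at the origin is needed here. Take (2.1) with $\alpha<1$, and put

$$\phi^*=\phi\{1+\varepsilon\sin(2\pi\log_2\phi)\}.$$

Since $\phi\phi''/\phi'^2\ge1-\alpha$, this is a generator for small $\varepsilon$. With equal margins it gives the same data as $\phi$, but a different copula. This is the classical log-periodic ambiguity.

**Prediction.** Given estimates $\hat F_j$ of the margins, put $\hat S=\max\{C_{\hat\phi}(1-\hat F_1,1-\hat F_2),1-b\}$. Copulas are 1-Lipschitz in each argument, so wherever $S\ge1-b$,

$$|\hat S-S|\le|\hat F_1-F_1|+|\hat F_2-F_2|+d(\hat\phi,\phi).$$

The last term is $O_p(n^{-1/3})$ whenever $k\ge1+\nu$. This is the rate for a single margin under current status sampling (Groeneboom and Wellner, 1992). Leaving the generator unspecified then costs nothing in rate for joint progression-free probabilities. The same holds for conditional probabilities in this range, given events of positive probability.

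## 5. Conclusion and Discussion

One common visit determines an Archimedean copula over the range of follow-up, provided that its generator is regular at the origin. We have found the exact rate at which it can be estimated. A parametric family is therefore unnecessary for consistent joint prediction, but it is the source of any uniform root-$n$ precision off the diagonal.

The results have several limits. Condition 1 requires visits arbitrarily close to the time origin, which a fixed six-month schedule does not provide. The lower bounds use equal margins and one visit, and organ-specific covariates or further visits may permit faster rates. Those bounds concern exponents: their constants contain a factor $|\Gamma(1+i\omega)|$ with $\omega\ge2\pi/\log2$, which is very small. Finally, the estimator takes the constants of the model as inputs, and its pilot is chosen for ease of proof. We have not studied its finite-sample performance.

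## Appendix A. Regularity conditions and elementary bounds

All bounds in the following conditions are fixed constants of the model.

**Condition 1.** Given $Z$, the visit time $V$ is independent of $(T_1,T_2)$ and has a density on $(0,1]$ between two positive constants.

**Condition 2.** The vectors $Z,\beta_1,\beta_2$ lie in fixed bounded Euclidean sets, and $\Lambda_j(0)=G_j(0)=0$. The difference quotients of $\Lambda_j$ on $[0,1]$, and of $G_j$ on a fixed bounded interval containing zero and all its arguments, lie between two positive constants.

**Condition 3.** We have $p_0(1,z)\le B$ for every $z$, and $P\{p_0(1,Z)\ge b\}$ is at least a positive constant.

Below, $c$ and $C$ are positive constants that depend only on the constants of the model and may change from line to line. We have $\max(p_1,p_2)\le p_0\le p_1+p_2$. Also, $v\mapsto p_0(v,z)$ is nondecreasing and Lipschitz, and it vanishes at zero. Therefore

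$$cV\le p_j\le\min(CV,B),\qquad P(p_0\in I)\ge c|I|\quad\text{for every interval }I\subset(0,b]. \tag{A.1}$$

**Lemma 1.** *Let $\phi\in\mathcal A_r$.*

*(a) On $(0,B]$ we have $c\le f\le C$, $|\phi'|\le Cx^{r-1}$ and $|\phi''|\le Cx^{r-2}$. If $r=1$, then $\phi'(0)=1$ and $|\phi''|\le C$. The function $\log f$ satisfies the derivative bounds in (3.1) with $C$ in place of $M$.*

*(b) If (2.2) holds with all $p_j\in[c_0w,w/c_0]\cap(0,B]$, then $p_j\le(1-2c_1)p_0$ for $j=1,2$, where $c_1>0$ may depend on $c_0$.*

*(c) Let $\phi^*$ be another generator, let $g=\log(\phi^*/\phi)$, and let $b'\le B$. Suppose that*

$$|g(z)-g(s)|\le\varepsilon\{1+\log(z/s)\}\qquad(0<s\le z\le b').$$

*Then $|\min(x\oplus y,b')-\min(x\oplus^*y,b')|\le2\varepsilon(x+y)$ for $x,y\in[0,b']$.*

*Proof.* (a) For $x\le1/(2M)$ we have $f\ge1/2$. For larger $x$, monotonicity gives $f(x)\ge\phi(x)\ge(2M)^{-R}/2$. The other claims follow by differentiation.

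(b) We have $cw^r\le\phi(p_2)=\phi(p_0)-\phi(p_1)\le Cw^{r-1}(p_0-p_1)$, and the same holds with the indices exchanged.

(c) We may assume $x,y>0$ and $\varepsilon<1/2$. Let $z=\min(x\oplus y,b')$. For $s\in\{x,y\}$, convexity gives

$$\phi(s)\{1+\log(z/s)\}\le\phi(z)(s/z)\{1+\log(z/s)\}\le\phi(z).$$

Using $e^t\ge1+t$ and $\phi(x)+\phi(y)\ge\phi(z)$, we obtain

$$\phi^*(x)+\phi^*(y)\ge(1-2\varepsilon)e^{g(z)}\phi(z)=(1-2\varepsilon)\phi^*(z)\ge\phi^*\{(1-2\varepsilon)z\}.$$

Thus $\min(x\oplus^*y,b')\ge z-2\varepsilon(x+y)$. Now exchange the two generators. ∎

## Appendix B. Proof of Theorem 1

By continuity and Fubini's theorem, there is a $z$ with $p_0(1,z)\ge b$ at which the two models have the same functions $p_j(\cdot,z)$. Let $\phi,\phi^*$ have indices $r,r^*$, which are at least 1 by convexity. Put $g=\log(\phi^*/\phi)$. Equation (2.2) for the two generators gives

$$e^{g(p_0)}=q_1e^{g(p_1)}+q_2e^{g(p_2)},\qquad q_j=\phi(p_j)/\phi(p_0),\quad q_1+q_2=1.$$

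Hence $g(p_0)$ lies between $g(p_1)$ and $g(p_2)$.

By (A.1), $p_j/p_0\ge c$. Regular variation holds uniformly over ratios in compact sets (Bingham and others, 1987, Section 1.5). Therefore, as $v\to0$,

$$(p_1/p_0)^r+(p_2/p_0)^r\to1,\qquad g(p_0)-g(p_j)=(r^*-r)\log(p_0/p_j)+o(1).$$

The first relation keeps $p_j/p_0$ away from 1. If $r^*\ne r$, the two differences would then have the same strict sign, which is impossible. So $r^*=r$, and the oscillation of $g$ on $[cs,s]$ tends to zero as $s\to0$.

Given $x\in(0,b]$, write $x=p_0(v,z)$ and move to whichever of $p_1,p_2$ has the larger value of $g$. Repeat this step. The resulting sequence decreases, each term is at least $c$ times the previous one, and $g$ is nondecreasing along it. The sequence tends to zero, because $\max(p_1,p_2)/p_0$ is continuous and less than 1 for $v>0$.

Thus every interval $[cs,s]$ with $s<x$ contains a point where $g\ge g(x)$. In the same way it contains a point where $g\le g(x)$. It follows that $g(x)=\lim_{s\to0}g(s)$, so $g$ is constant.

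A frailty with finite mean has $\phi(x)\sim x/EW$, and its law is determined by its Laplace transform on an interval. ∎

## Appendix C. Proof of Theorem 2

All probability statements in this appendix are uniform over $\mathcal P_\nu$. Write $e^2=\sum_{j=0}^2(\tilde p_j-p_j)^2$.

**Lemma 2.** *With probability tending to one, every block $I_m$ in step 1 satisfies*

$$cV\le\tilde p_j\le\min(CV,B)\ \text{ for }V\in I_m,\qquad E\{1(V\in I_m)e^2\}\le C2^{-5m/3}n^{-2/3}.$$

*The expectation is over a new subject.*

*Proof.* The first property follows from (A.1), since the nets lie in $\mathcal F_j$. Put $w=2^{-m}$ and $\varepsilon=(nw^2)^{-1/3}\le n^{-1/15}$. The net radius is then $\varepsilon w$.

On this block, $\Lambda_j$ and $G_j$ are needed only on $[0,Cw]$. Being Lipschitz and zero at the origin, they can be covered to accuracy $\varepsilon w$ by $\exp(C/\varepsilon)$ sets. The same number suffices to cover $f,r,\beta_1,\beta_2$ to accuracy $\varepsilon$. Two models in the same cell have values of $p_1,p_2$ within $C\varepsilon w$. By Lemma 1(c) and the Lipschitz property of copulas, so do their values of $p_0$. Rescaling $\varepsilon$ by a constant shows that each net has at most $\exp(C/\varepsilon)$ elements.

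For a net element $p^*$, let

$$\ell=1(V\in I_m)\{(\Delta_j-p^*)^2-(\Delta_j-p_j)^2\}.$$

Then $E\ell=E\{1(V\in I_m)(p^*-p_j)^2\}$, $|\ell|\le Cw$ and $E\ell^2\le CwE\ell$. Apply Bernstein's inequality and a union bound. With probability at least $1-2e^{-1/\varepsilon}$, the sample mean of every such $\ell$ differs from $E\ell$ by at most $E\ell/2+Cw/(n\varepsilon)$. The least squares fit therefore satisfies

$$E\ell\le Cw^3\varepsilon^2+Cw/(n\varepsilon)\le Cw^{5/3}n^{-2/3}.$$

There are $O(\log n)$ blocks, so a further union bound completes the proof. ∎

For $\phi^*\in\mathcal A_{r^*}$, define the noiseless average

$$\bar U_J(\phi^*)=w_J^{-r^*}\operatorname{av}_J\{\phi^*(p_0)-\phi^*(p_1)-\phi^*(p_2)\}.$$

It vanishes at the true generator.

**Lemma 3.** *With probability tending to one, every window is nonempty and satisfies*

$$\operatorname{av}_Je^2\le\min(h_J^2,\,w_J^{1+\nu}\sigma_J). \tag{C.1}$$

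*Moreover,*

$$\sup_{\phi^*\in\mathcal G_\nu}\max_J|U_J(\phi^*)-\bar U_J(\phi^*)|/\sigma_J=O_p(1).$$

*Proof.* Condition on a pilot satisfying Lemma 2, and drop the subscript $J$. For a subject in $J$, the visit time $V$ and all $p_j,\tilde p_j$ lie in $[c_0w,w/c_0]$, for a fixed $c_0\le1/4$. Only a bounded number of blocks is involved.

Put $E_J=w^{5/3}n^{-2/3}/h$. Substituting the definitions gives

$$\frac{E_J}{h^2}=\delta^{(4k-2+2\nu)/3}y^{5/3-15a},\qquad \frac{E_J}{w^{1+\nu}\sigma}=\delta^{(k+1-\nu)/3}y^{2/3-\nu-4a}.$$

Both are at most $\delta^{1/4}$ for $1\le y\le1/\delta$.

By (A.1), $p_0$ falls in the middle third of $J$ with probability at least $ch$. Markov's inequality and Lemma 2 then give

$$P(\tilde p_0\in J)\ge ch-CE_J/h\ge ch/2$$

for large $n$. Since $nh\ge n^{2/3}$, Chernoff's bound shows that all window counts satisfy $N\ge cnh$ with probability tending to one.

Again by Markov's inequality, with probability $1-O(1/\log n)$, the sum of $e^2$ in every block is at most $(\log n)^2$ times its bound in expectation. Hence $\operatorname{av}_Je^2\le C(\log n)^2E_J$, which proves (C.1).

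Now condition also on the values $X_i$, assuming that these events hold. Taylor's formula and Lemma 1(a) give

$$\rho_{\phi^*}=\sum_js_j\phi^*(p_j)+\sum_js_j\phi^{*\prime}(\tilde p_j)(\Delta_j-p_j)+O(w^{r^*-1-\nu}e^2).$$

By (C.1), the last term contributes at most $C\sigma$ to $U_J$. To bound the middle term, put

$$Y_j(s)=\operatorname{av}_J\{1(\tilde p_j>s)(\Delta_j-p_j)\},\qquad Y=\operatorname{av}_J\{\Delta_1\Delta_2-E(\Delta_1\Delta_2\mid X)\}.$$

If $\nu=1$, write $\phi^{*\prime}(\tilde p_j)$ as $\phi^{*\prime}(c_0w)$ plus the integral of $\phi^{*\prime\prime}$ from $c_0w$. Uniformly in $\phi^*$, the contribution to $U_J$ is at most

$$\xi_J=\frac Cw\sum_j\Bigl\{|Y_j(0)|+\frac1w\int_0^{w/c_0}|Y_j(s)|\,ds\Bigr\}.$$

If $\nu=0$, integrate instead from zero, where $\phi^{*\prime}=1$, and use $\sum_js_j\Delta_j=-\Delta_1\Delta_2$. The contribution is at most

$$\xi_J=\frac Cw\Bigl\{|Y|+\sum_j\int_0^{w/c_0}|Y_j(s)|\,ds\Bigr\}.$$

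In this case the true generator has bounded second derivative, so

$$E(\Delta_1\Delta_2\mid X)=\sum_js_j\{\phi(p_j)-p_j\}\le Cw^2.$$

The summands of $Y_j(s)$ are independent, centered and bounded, with variances at most $Cw$. When $\nu=0$, those of $Y$ have variances at most $Cw^2$. Also $Nw^2\ge cn\delta^3\ge c$. Rosenthal's and Minkowski's inequalities, with $q=8(k+1)$, now give

$$\|\xi_J\|_q\le C(nhw^\nu)^{-1/2}\le C\sigma y^{-3a/2}.$$

Thus $E(\xi_J/\sigma_J)^q\le Cy_J^{-2}$. The $i$th window has $y_J\ge i$, so these bounds are summable. Hence $\max_J\xi_J/\sigma_J=O_p(1)$. ∎

The next lemma is deterministic.

**Lemma 4 (Stability).** *Let $\phi\in\mathcal A_r$ and $\phi^*\in\mathcal A_{r^*}$. Suppose each window $J$ carries a nonempty finite family of triples $(p_0,p_1,p_2)$ satisfying (2.2), with entries in $[c_0w_J,w_J/c_0]\cap(0,B]$, where $c_0\le1/4$. Let $e_0$ be the distance from $p_0$ to $J$. If*

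$$\operatorname{av}_Je_0^2\le\min(h_J^2,w_J\sigma_J),\qquad|\bar U_J(\phi^*)|\le Q\sigma_J\qquad\text{for all }J,$$

*then $d(\phi,\phi^*)\le C\delta^k$ for all small $\delta$. Here the constants may also depend on $c_0$ and $Q$.*

*Proof.* Let $g=\log(\phi^*/\phi)$, and put $D_j=g(p_0)-g(p_j)$ for $j=1,2$. By Lemma 1(a), $|D_j|\le C$. We have

$$\phi^*(p_0)-\phi^*(p_1)-\phi^*(p_2)=\phi^*(p_0)\sum_{j=1}^2\frac{\phi(p_j)}{\phi(p_0)}(1-e^{-D_j}).$$

By the mean value theorem, there are weights $\pi_j\in[c,C]$, depending on the triple, such that

$$|\operatorname{av}_J(\pi_1D_1+\pi_2D_2)|\le Q\sigma_J. \tag{C.2}$$

*Step 1: behavior near the origin.* With $\theta_0=r^*-r$, Taylor's formula gives

$$g(x)=\theta_0\log x+\sum_{l=1}^{k-1}\theta_lx^l+O(x^k).$$

Let $L>2$. For $i=0,\dots,k-1$, take the first window with $w_J\ge L^i\delta$. It has $w_J\le2L^i\delta$. Inserting the expansion in (C.2) gives

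$$\Bigl|\sum_{l=0}^{k-1}\mu_{il}L^{il}\,\theta_l\delta^l\Bigr|\le CL^{ik}\delta^k .$$

By Lemma 1(b), the coefficients satisfy $\mu_{il}\in[c,C]$, with constants independent of $L$.

In the determinant of $(\mu_{il}L^{il})$, the diagonal term has a strictly larger power of $L$ than any other term. Fix $L$ so large that this term dominates. Cramer's rule then yields $|\theta_l|\le C\delta^{k-l}$ for $0\le l<k$.

Put $x_0=c_0\delta$. It follows that, for every fixed $L'\ge1$,

$$|g(z)-g(s)|\le C_{L'}\delta^k\{1+\log(z/s)\}\qquad(0<s\le z\le L'\delta). \tag{C.3}$$

The bound on $\theta_0$ and Lemma 1(a) also give

$$|g'|\le C,\qquad|g''|\le C/x,\qquad|g^{(k+1)}|\le C/x\qquad\text{on }[x_0,B]. \tag{C.4}$$

*Step 2: a maximum principle.* Subtract a constant from $g$ so that $g(x_0)=0$. Define

$$\chi(x)=\delta^k\{2-(x_0/x)^a\},\qquad A=\max_{x_0\le x\le b}|g(x)|/\chi(x).$$

Let $x^*$ attain the maximum. Since (C.2)–(C.4) are unchanged when $g$ changes sign, we may assume $g(x^*)=A\chi(x^*)$. If $x^*\le L'\delta$, then (C.3) bounds $A$. Otherwise $x^*$ belongs to a window $J$ with $y\ge L'/4$. We choose $L'$ below, and the constants $c,C$ in this step do not depend on it.

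The interval $I=[c_0w,\min(w/c_0,b)]$ contains $J$, lies in $[x_0,b]$, and has length at least $w/2$. Put $H=\sup_I|g'|$. We use the interpolation inequality (DeVore and Lorentz, 1993, Chapter 2, Section 5)

$$H\le C\Bigl(\ell^{-1}\sup_I|g|+\ell^k\sup_I|g^{(k+1)}|\Bigr),\qquad0<\ell\le|I|.$$

Take $\ell=\lambda\delta y^{6a}$, where $\lambda$ is a constant. This is allowed if $L'$ is large in terms of $\lambda$. Since $|g|\le2A\delta^k$ on $I$ and $6a(k+1)=1$, we get

$$Hh\le C(A/\lambda+\lambda^k)\sigma. \tag{C.5}$$

Take $L'$ large enough also that $3h\le c_1w/2$, with $c_1$ from Lemma 1(b). We claim that every triple in this window satisfies

$$D_j\ge cA\sigma-H(3h+e_0)-Ce_0^2/w,\qquad j=1,2. \tag{C.6}$$

First suppose $e_0\le c_1w/2$. Then $|p_0-x^*|\le c_1x^*$, so $x_0\le p_j\le(1-c_1)x^*$. Hence

$$g(p_j)\le A\chi\{(1-c_1)x^*\}\le g(x^*)-cA\sigma.$$

We also have $g(p_0)\ge g(x^*)-H(3h+e_0)-Ce_0^2/w$. If $p_0\le b$, this follows from the definition of $H$. If $p_0>b$, then $b\in I$ and $p_0-b\le e_0$, and it follows by expanding $g$ at $b$ and using (C.4). This proves (C.6) in the first case.

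Next suppose $e_0>c_1w/2$. By (C.4), $|D_j|\le Cw$ and $A\sigma\le g(x^*)\le Cw$. Since $w\le Ce_0^2/w$, the claim holds in this case too.

Insert (C.6) in (C.2). Using $\operatorname{av}_Je_0\le h$, $\operatorname{av}_Je_0^2\le w\sigma$ and (C.5), we find

$$cA\le C+C(A/\lambda+\lambda^k).$$

Choose $\lambda$ large, and then $L'$. This bounds $A$ by a constant.

*Step 3: the copula.* We have shown that $|g|\le C\delta^k$ on $[x_0,b]$. Together with (C.3), this gives the hypothesis of Lemma 1(c), with $b'=b$ and $\varepsilon=C\delta^k$. ∎

*Proof of Theorem 2.* At the true generator, $\bar U_J(\phi)=0$. The definition of $\hat\phi$ and Lemma 3 therefore give $\max_J|\bar U_J(\hat\phi)|/\sigma_J=O_p(1)$. Since $e_0\le e$, the other hypothesis of Lemma 4 follows from (C.1). Lemma 4 now gives $d(\hat\phi,\phi)=O_p(\delta^k)$, uniformly over $\mathcal P_\nu$. ∎

## Appendix D. Proofs of Theorems 3 and 4

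Constants may now depend on $P^\circ$ and $(u_1,u_2)$. Throughout, the margins and the law of $X$ are those of $P^\circ$.

*Step 1: construction.* Put $r=1/\alpha$, $\lambda=2^{1/r}$ and $\omega=2\pi/\log\lambda$. Let $\vartheta$ be a phase, to be fixed in Step 4. Choose $\delta\in[\delta_n,2\delta_n]$ such that

$$\int_{1/\delta}^{\lambda/\delta}\cos(\omega\log w+\vartheta)\,w^{-2}\,dw=0. \tag{D.1}$$

This is possible because the integral equals $\delta$ times a sinusoid in $\log\delta$ of period $\log\lambda\le\log2$. Define

$$K_0(s)=\int_\delta^{1/\delta}\frac{e^{-sw}-1+sw}{w^2}\,dw,\qquad K_1(s)=\int_\delta^{1/\delta}\frac{e^{-sw}-1+sw}{w^2}\cos(\omega\log w+\vartheta)\,dw.$$

Let $\varepsilon=\varrho\delta^k$, where $\varrho\le1$ is small. For $\iota\in\{0,1\}$ and $\theta\in[0,1]$, put

$$\eta_\theta(s)=s-\varepsilon\{\iota K_0(s)+\theta K_1(s)\},\qquad\phi_\theta=(\eta_\theta^{-1}\circ\gamma)^r.$$

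We have $\eta_\theta(0)=0$ and $\eta_\theta'(0)=1$. Differentiating under the integral gives, for $s\ge0$ and $0<z<z'$,

$$|\eta_\theta'(s)-1|\le4\varepsilon\log(1/\delta),\qquad|\eta_\theta^{(l)}(s)|\le2\varrho\quad(2\le l\le k+1),$$

$$|\eta_\theta'(z')-\eta_\theta'(z)|\le2\varepsilon\int_0^\infty\frac{e^{-zw}-e^{-z'w}}w\,dw=2\varepsilon\log(z'/z). \tag{D.2}$$

Hence, for large $n$, the function $\eta_\theta^{-1}\circ\gamma$ is within $C\varrho$ of $\gamma$ in $C^{k+1}[0,B]$, and it has slope 1 at zero. Applying (4.1) to it shows that $\phi_\theta$ satisfies (3.1) when $\varrho$ is small. Since $\eta_\theta'\to1$ uniformly, $p_0$ changes by $o(1)$ uniformly, so Condition 3 is retained.

If $\iota=1$, then $\eta_\theta(s)$ is a positive multiple of $s$ plus

$$\varepsilon\int_\delta^{1/\delta}(1-e^{-sw})\{1+\theta\cos(\omega\log w+\vartheta)\}\,w^{-2}\,dw.$$

It is therefore a Bernstein function, and in particular concave. Composing a completely monotone function with Bernstein functions preserves complete monotonicity (Schilling and others, 2012, Chapter 3). So

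$$1-\phi_\theta^{-1}(s)=\{1+\eta_\theta(s^{1/r})/\kappa\}^{-\kappa}$$

is the Laplace transform of a frailty.

If $\iota=0$, then $\phi_\theta$ is convex on $[0,B]$ for small $\varrho$, because $\gamma''\ge1$. We continue it convexly beyond $B$. In this case $\theta=0$ gives $P^\circ$.

In both cases the resulting models $P_\theta$ belong to $\mathcal P_\nu$.

*Step 2: differentiation in $\theta$.* For given $x_1,x_2>0$, put

$$z_j=\eta_\theta^{-1}\{\gamma(x_j)\},\qquad z_0=(z_1^r+z_2^r)^{1/r},\qquad q_j=(z_j/z_0)^r.$$

Then $\gamma(x_1\oplus_\theta x_2)=\eta_\theta(z_0)$ on the range that concerns us.

Let $\bar K(z)=K_1(z)/z$. The function

$$\zeta(s)=\frac{e^{-s}-1+s}s=1-\int_0^1e^{-st}\,dt$$

increases from 0 to 1. Integration by parts gives

$$\omega\bar K(z)=\bigl[\zeta(zw)\sin(\omega\log w+\vartheta)\bigr]_{w=\delta}^{1/\delta}-\int_\delta^{1/\delta}z\zeta'(zw)\sin(\omega\log w+\vartheta)\,dw. \tag{D.3}$$

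In particular, $|\bar K|\le3/\omega$. The chain rule and (D.2) now yield

$$\partial_\theta\gamma(x_1\oplus_\theta x_2)=-\varepsilon z_0\Bigl\{\bar K(z_0)-\sum_{j=1}^2q_j\bar K(z_j)+O\bigl(\varepsilon\max_j\log(z_0/z_j)\bigr)\Bigr\}. \tag{D.4}$$

*Step 3: the observed laws are close.* The margins coincide, so the data involve only $z_1=z_2=z$ and $z_0=\lambda z$, with $z$ comparable to $V$. Since $\omega\log\lambda=2\pi$, a change of variables gives

$$K_1(\lambda z)-\lambda K_1(z)=\lambda\Bigl(\int_{1/\delta}^{\lambda/\delta}-\int_\delta^{\lambda\delta}\Bigr)\frac{e^{-zw}-1+zw}{w^2}\cos(\omega\log w+\vartheta)\,dw.$$

The second integral is $O(z^2\delta)$. The first is $O(z^2/\delta)$ when $z\le\delta$. When $z>\delta$, its term $zw$ integrates to zero over a full period, and its term $-1$ vanishes by (D.1). What remains is $O(\delta e^{-z/\delta})$.

By (D.4) and $\varepsilon\le\delta$, the values of $p_0$ under $P_0$ and $P_1$ therefore differ by at most

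$$C\varepsilon\bigl(V^2\delta^{-1}e^{-cV/\delta}+\delta V\bigr).$$

The same bound holds for each of the four cell probabilities.

Under $P_0$, every cell has probability at least $cV^{2-\nu}$. For the cell with no event, this follows from $p_0\le B$. For the cells with one event, it follows from Lemma 1(b). For the cell with two events, concavity of $\eta_0$ gives $p_0\le\gamma^{-1}\{\lambda\gamma(p_1)\}$. If $r=1$, this bound is the Clayton value, and positive quadrant dependence gives $2p_1-p_0\ge p_1^2$. If $r>1$, concavity of $\gamma^{-1}$ gives $2p_1-p_0\ge(2-\lambda)p_1$.

Consequently, for one subject,

$$\chi^2(P_1,P_0)\le C\varepsilon^2\int_0^1\bigl(v^4\delta^{-2}e^{-cv/\delta}+\delta^2v^2\bigr)v^{\nu-2}\,dv\le C\varepsilon^2\delta^{1+\nu}\le C\varrho^2/n.$$

The total variation distance between the two samples is thus at most $C\varrho$.

*Step 4: the copulas are separated.* From $\zeta'(s)=\int_0^1te^{-st}\,dt$ we obtain

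$$\int_0^\infty\zeta'(s)s^{i\omega}\,ds=\frac{\Gamma(1+i\omega)}{1-i\omega}=:\Omega\ne0.$$

By (D.3), uniformly on compact subsets of $(0,\infty)$,

$$\omega\bar K(z)=\sin(\vartheta-\omega\log\delta)-\operatorname{Im}\bigl(e^{i\vartheta}\Omega z^{-i\omega}\bigr)+o(1).$$

Take $x_j=1-u_j$. Then $z_j\to\gamma(x_j)$ uniformly in $\theta$. The constant term cancels in (D.4), so the expression in braces there converges to

$$-\omega^{-1}\operatorname{Im}\Bigl\{e^{i\vartheta}\Omega z_0^{-i\omega}\Bigl(1-\sum_{j=1}^2q_je^{-2\pi i\log_2q_j}\Bigr)\Bigr\},$$

evaluated at the limiting values of $z_0$ and $q_j$.

Since $q_1+q_2=1$, the factor in parentheses vanishes only if both $q_j$ are integer powers of 2. That forces $q_1=q_2=1/2$, which is excluded by $u_1\ne u_2$. We can therefore fix $\vartheta$ so that the limit is nonzero. Integrating (D.4) over $\theta$ gives, for large $n$,

$$|C_{\phi_1}(u_1,u_2)-C_{\phi_0}(u_1,u_2)|\ge c\varrho\,\delta_n^k.$$

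*Step 5: conclusion.* For Theorem 3, take $\iota=1$ and fix $\varrho$ so small that the total variation distance is at most $1/2$. Any estimator then errs by at least half the separation, with probability at least $1/4$, under one of $P_0$ and $P_1$. For Theorem 4, take $\iota=0$, $\varrho=\varrho_n$ and $P_n=P_1$. ∎
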